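\documentclass{svproc}
\usepackage{amssymb}
\usepackage{amsmath}

\renewcommand{\qed}{\hfill{\ \ \rule{2mm}{2mm}} \vspace{0.2in}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\mainmatter
\title{Counting the Weight Spectra of Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting the Weight Spectra of Linear Codes}
\institute{}
\maketitle

\begin{abstract}
We show that if \(q\to\infty\) and \(\log q=o(n)\), then the linear \([n,k]_q\)-codes have \(q^{k(n-k)/2+o(n^2)}\) distinct weight spectra. Up to the error term, this is the square root of the number of codes. If moreover \(k/n\to R\in(0,1)\) and \(0<\theta<R(1-R)/2\), then the \(q^{\theta n^2}\) most frequent spectra miss a fraction \(q^{-\theta n^2+o(n^2)}\) of the codes. We deduce that there are \(2^{\Theta(n^2)}\) spectra over any fixed field at any fixed rate in \((0,1)\), and that matroids on \(n\) elements have \(2^{\Theta(n^3)}\) Tutte polynomials.
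\end{abstract}

\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\setcounter{equation}{0}
\section{Introduction}\label{intro}
All maximum distance separable (MDS) codes with the same parameters have the same weight spectrum (MacWilliams and Sloane~\cite{macw}). If a code and its dual both come close to the Singleton bound, then a few entries of the spectrum determine the rest (Faldum and Willems~\cite{fald}). Ganesan~\cite{gan} showed that when \(q/n\to\infty\), \(q=o(n^2)\) and the rate is not too close to \(0\) or \(1\), nearly all \([n,k]_q\)-codes have approximately the MDS spectrum. When \(q\) is much larger than \(\binom nk\), nearly all of them are MDS (Appuswamy et al.~\cite{appu}). Since a large field makes the spectra look alike, we ask how many different spectra there really are, and how many of them are needed to account for all but a given fraction of the codes.

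We answer both questions up to a factor \(q^{o(n^2)}\), for rates bounded away from \(0\) and \(1\) and fields that grow subexponentially with the length. This includes the field sizes of~\cite{gan}. Earlier work treats the moments of one entry of a random spectrum (Linial and Mosheiff~\cite{lin}) and the number of distinct weights within one code (Shi et al.~\cite{shi}, Alderson and Neri~\cite{ald}). For the number of spectra, the only earlier upper bounds known to us come from counting codes or rank generating functions, and we know of no earlier lower bound of the form \(2^{\Omega(n^2)}\).

Our upper bound uses the generalized weights of Wei~\cite{wei}. For the lower bound we build codes whose spectrum stores about half of the \(k(n-k)\) free entries of a generator matrix. The construction borrows two devices from counting complexity: representing integers by numbers of paths (Valiant~\cite{val}) and repeating coordinates (Jaeger et al.~\cite{jvw}). Section~\ref{main} contains the statements and the proofs.

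\setcounter{equation}{0}
\section{The number of weight spectra of linear codes}\label{main}
An \([n,k]_q\)-code \(\mathcal C\) is a \(k\)-dimensional subspace of \(\F^n\), and \(n-k\) is its redundancy. The number of such codes lies between \(q^{k(n-k)}\) and \(4q^{k(n-k)}\). We write \(|c|\) for the Hamming weight of a row vector \(c\) and set
\[W_{\mathcal C}(t):=\sum_{c\in\mathcal C}t^{|c|}=\sum_{w=0}^n A_wt^w.\]
The \emph{weight spectrum} of \(\mathcal C\) is \((A_1,\ldots,A_n)\). Let \(S_q(n,k)\) be the number of distinct spectra of \([n,k]_q\)-codes. Let \(\pi_q(n,k;N)\) be the fraction of these codes whose spectrum is not among the \(\lfloor N\rfloor\) most frequent ones.

Appending a zero coordinate preserves \(W_{\mathcal C}\), and appending a free coordinate multiplies it by \(1+(q-1)t\). Hence \(S_q(n,k)\) is non-decreasing in the dimension and in the redundancy.

\begin{theorem}\label{thm}
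Let \(1\le k=k(n)\le n-1\) and let \(q=q(n)\) be a prime power with
\begin{equation}\label{cond}
q\longrightarrow\infty\quad\text{and}\quad\frac{\log q}{n}\longrightarrow0
\end{equation}
as \(n\to\infty\).\\
\((a)\) We have \(S_q(n,k)=q^{\frac12k(n-k)+o(n^2)}\).\\
\((b)\) If \(k/n\to R\in(0,1)\) and \(0<\theta<\frac12R(1-R)\) is fixed, then
\[\pi_q\big(n,k;q^{\theta n^2}\big)=q^{-\theta n^2+o(n^2)}.\]
\end{theorem}

\begin{corollary}\label{cor}
\((a)\) For every fixed prime power \(q\) and \(k/n\to R\in(0,1)\), we have \(S_q(n,k)=2^{\Theta(n^2)}\).\\
\((b)\) The matroids on \(n\) elements have \(2^{\Theta(n^3)}\) distinct Tutte polynomials.
\end{corollary}

Some upper bound on \(q\) is necessary in Theorem~\ref{thm}. For given \(q\), the Tutte polynomial of the matroid of a code determines its spectrum (Greene~\cite{greene}). That polynomial is in turn determined by the numbers of subsets of each size and rank, so it takes at most \((2^n+1)^{(n+1)^2}\) values. Thus \(S_q(n,k)=q^{o(n^2)}\) if \((\log q)/n\to\infty\). We do not determine the constants in Corollary~\ref{cor}.

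We first prove two lemmas, and then Theorem~\ref{thm} and its corollary.

\subsection*{Preliminary Estimates}
The generalized weight \(d_r\) of \(\mathcal C\) is the smallest support size of an \(r\)-dimensional subcode. By~\cite{wei} we have \(1\le d_1<\cdots<d_k\le n\), so there are at most \(2^n\) possible sequences \((d_r)\). We measure how far \(\mathcal C\) is from being MDS by
\[\Delta(\mathcal C):=\sum_{r=1}^k(n-k+r-d_r)\ge0.\]

\begin{lemma}\label{lem1}
For every \(q\), every \(1\le k\le n-1\) and every real \(A\ge0\), we have:\\
\((a)\) The \([n,k]_q\)-codes with \(\Delta\le A\) have at most \(2^{n^2+n}q^{A}\) spectra.\\
\((b)\) At most \(2^{n^2+n}q^{k(n-k)-A}\) of the \([n,k]_q\)-codes have \(\Delta\ge A\).
\end{lemma}

\emph{Proof of Lemma~\ref{lem1}\((a)\)}: Let \(\mathcal C(T)\) be the subcode supported in the set \(T\) of coordinates, and write \(y_+=\max(y,0)\). The numbers
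\begin{equation}\label{bs}
b_s:=\sum_{\#T=s}q^{\dim\mathcal C(T)-(s-n+k)_+}=q^{-(s-n+k)_+}\sum_{w=0}^s\binom{n-w}{s-w}A_w
\end{equation}
are positive integers, and \(b_1,\ldots,b_n\) determine the spectrum. If \(\#T=s\), then \(\dim\mathcal C(T)\le\#\{r:d_r\le s\}\). Also
\[\sum_{s=1}^n\big(\#\{r:d_r\le s\}-(s-n+k)_+\big)=\Delta(\mathcal C).\]
So each sequence \((d_r)\) allows at most \(2^{n^2}q^{\Delta}\) spectra.~\(\qed\)

\emph{Proof of Lemma~\ref{lem1}\((b)\)}: Fix \((d_r)\). Given a code with these generalized weights, choose \(c_1,\ldots,c_k\) in turn, taking \(c_r\) in an \(r\)-dimensional subcode of support size \(d_r\) and outside the span of \(c_1,\ldots,c_{r-1}\). This gives at least \(\prod_r(q^r-q^{r-1})\) ordered bases with \(|c_r|\le d_r\). There are at most \(\prod_r2^nq^{d_r}\) such tuples in \(\F^n\). So the number of codes is at most \(2^{nk+k}q^{\sum_r(d_r-r)}\le2^{n^2}q^{k(n-k)-\Delta}\).~\(\qed\)

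For the lower bound we evaluate weight enumerators at complex points. From now on \(q\) is large. For complex \(\omega\), put \(y=(\omega+\omega^{-1})/2\) and
\[\rho:=\frac1{y+\sqrt{q-1+y^2}},\qquad\kappa:=\sqrt q\,\rho,\qquad t:=\rho\omega,\qquad t':=\rho/\omega.\]
On the annulus \(10/\sqrt q\le|\omega|\le\sqrt q/10\), the function \(\kappa\) is holomorphic and \(\frac12\le|\kappa|\le2\). On the unit circle, \(\kappa\) is positive and tends uniformly to \(1\) as \(q\to\infty\). We write \(\|\cdot\|\) and \(\langle\cdot,\cdot\rangle\) for the \(L^2\) norm and inner product for the uniform probability measure on that circle.

We have \((q-1)tt'+t+t'=1\). Setting \(x:=1+(q-1)t\) and \(x':=1+(q-1)t'\), this gives
\begin{equation}\label{xx}
x=\frac{1-t}{t'},\qquad x'=\frac{1-t'}{t}.
\end{equation}
Fix a non-trivial additive character \(\chi\) of \(\F\). Summing one coordinate at a time, as in the proof of the MacWilliams identity~\cite{macw}, we get for \(v\in\F^m\) that
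\begin{equation}\label{four}
\sum_{u\in\F^m}t^{|u|}\chi(u\cdot v)=x^mt'^{\,|v|},\qquad
\sum_{u\in\F^m}t'^{\,|u|}\chi(u\cdot v)=x'^{\,m}t^{|v|}.
\end{equation}

A \emph{layered graph} of length \(g\) is a directed multigraph with vertex levels \(0,\ldots,g\), in which every edge goes from one level to the next. The edges entering a given level form a layer. Levels \(0\) and \(g\) are single vertices, the source and the sink, and a \emph{path} always joins these two. When the edges are labelled by vectors, the label of a path is the sum of the labels of its edges.

Finally, let \(p\) be the characteristic of \(\F\) and fix a basis \(\zeta_0,\zeta_1,\ldots\) of \(\F\) over \(\mathbb F_p\). For digits \(0\le m_l<p\), put \(\iota(\sum_lm_l\zeta_l):=\sum_lm_lp^l\in\{0,\ldots,q-1\}\).

\begin{lemma}\label{lem2}
Fix positive integers \(a,E\) and put \(Q:=2400\cdot4^E\). For all large \(q\) we have:\\
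\((a)\) Let \(U\subseteq\F^{n_1}\) and \(V\subseteq\F^{n_2}\) be linear codes and let \(\mathcal B\) be a bilinear form on \(U\times V\). There is a linear code \(\mathcal C\) of length \(n_1+n_2\) and dimension \(\dim U+n_2-\dim V\) with
\[W_{\mathcal C}(t)=\frac{x^{n_2}}{\#V}\sum_{u\in U,\,v\in V}t^{|u|}t'^{\,|v|}\chi(\mathcal B(u,v)).\]
\((b)\) Let \((X_c,X'_c,e_c,N_c)\) be a non-empty finite family of integer quadruples with \(0\le e_c<E\) and \(1\le|N_c|\le q/Q\). Suppose that the points \((X_c+e_c,X'_c+e_c)\) are distinct, and let \(\ell:=\min_c(X_c+X'_c+2e_c)\). Then
\[\Big\|\rho^{-\ell}\sum_cN_cq^{-e_c}t^{X_c}t'^{\,X'_c}\Big\|\ge\frac12.\]
\((c)\) Given integers \(0\le e_0,\ldots,e_{a-1}<E\), there is a layered graph with \(O(\log q)\) edges, labelled by vectors of \(\F^a\), with the following property. For every \(0\le i<a\) and every non-zero \(m\in\F\), exactly \(q^{E-e_i}(1+\lfloor\iota(m)/Q\rfloor)\) paths have a label whose coordinate \(i\) equals \(m\).
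\end{lemma}

Since \(tt'\) is about \(1/q\), part \((b)\) says that the monomials in \(t,t'\) behave like digit positions in base \(q\). Part \((c)\) converts a field element into a digit.

\emph{Proof of Lemma~\ref{lem2}\((a)\)}: Take
\[\mathcal C:=\{(u,c)\in U\times\F^{n_2}:\ c\cdot v=\mathcal B(u,v)\text{ for all }v\in V\}.\]
The indicator of the defining condition is \((\#V)^{-1}\sum_{v\in V}\chi(\mathcal B(u,v)-c\cdot v)\). Now sum over \(c\) using~(\ref{four}).~\(\qed\)

\emph{Proof of Lemma~\ref{lem2}\((b)\)}: Let \(c_0\) attain the minimum and put \(f_0:=X_{c_0}-X'_{c_0}\). For each \(c\), put \(d:=X_c+X'_c+2e_c-\ell\ge0\) and \(f:=X_c-X'_c-f_0\). The term indexed by \(c\), including the factor \(\rho^{-\ell}\), is
\[N_c\,q^{-d/2}\kappa^{d-2e_c}\omega^{f_0+f}.\]
We estimate the Laurent coefficient of \(\omega^{f_0}\) in the sum. The term \(c_0\) contributes at least \(3/4\) in absolute value, because \(\kappa\to1\) on the unit circle. By Cauchy's estimate, any other term contributes at most \((q/Q)4^E(10/\sqrt q)^{d+|f|}\).

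The pairs \((d,f)\) are distinct and \(d\equiv f\pmod2\), so \(d+|f|\ge2\) for \(c\ne c_0\). The other terms therefore contribute at most
\[\frac{4^Eq}{Q}\sum_{m\ge2}(2m+1)\Big(\frac{10}{\sqrt q}\Big)^m\le\frac{600\cdot4^E}{Q}=\frac14.\]
The norm is at least the absolute value of this coefficient.~\(\qed\)

\emph{Proof of Lemma~\ref{lem2}\((c)\)}: Represent \(m\in\F\) by writing each digit \(m_l\) with \(\lceil\log_2p\rceil\) bits, most significant digit and bit first. The string has length at most \(2\log_2q\). Both \(m\) and \(\iota(m)\) are sums of contributions of single bits, and \(\iota\) orders the strings lexicographically.

Read the strings of two elements \(m,\hat m\) in parallel. Using at most \(8Q\) states, we can check that every digit of both is at most \(p-1\), that \(\iota(\hat m)\le\iota(m)\), and that \(Q\) divides \(\iota(\hat m)\). Indeed, each of the three comparisons needs one flag (equal so far, or already smaller), and the divisibility needs one residue. Take the states after each step as a level, with one edge for each permitted pair of bits. Merge the accepting final states into the sink and delete the other final states. Label an edge by its contribution to \(m\), placed in coordinate \(i\). Exactly \(1+\lfloor\iota(m)/Q\rfloor\) paths then correspond to \(m\).

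Reading a single string in the same way gives a graph with exactly \(q\) paths. Append \(E-e_i\) copies of it, with zero labels. Do this for each \(i\), equalize the lengths by appending single edges with zero labels, and identify the \(a\) sources and the \(a\) sinks. Paths in the other branches have coordinate \(i\) equal to zero, so they do not affect the count for \(m\ne0\).~\(\qed\)

\subsection*{Proof of Theorem~\ref{thm}\((a)\)}
Lemma~\ref{lem1} with \(A=k(n-k)/2\) gives \(S_q(n,k)\le2^{n^2+n+1}q^{k(n-k)/2}\). This is the required upper bound, since \(q\to\infty\).

For the lower bound we pass to a subsequence on which \(k/n\to R\). We may assume \(0<R<1\), since otherwise there is nothing to prove. We use a block triangular matrix with random entries. Its triangular shape attaches a digit position to almost every random entry, and a few extra coordinates suppress the terms involving several entries at once.

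Fix an integer \(K\ge5\) and coprime positive integers \(a,a'\). Put \(E:=aa'\) and let \(Q\) be as in Lemma~\ref{lem2}. Implied constants may depend on these parameters and on \(R\), and all estimates are uniform in the other variables. We repeatedly use \(2^{O(n)}=q^{o(n)}\). Let \(h\) be the largest even integer such that, with \(B:=Kh\),
\begin{equation}\label{hdef}
K(aB+2h)\le k\quad\text{and}\quad K(a'B+2h)\le n-k.
\end{equation}
Then \(h=\Theta(n)\).

\medskip\noindent\emph{Step 1: The fixed matrices.}
Index the rows of an \(aB\times a'B\) matrix \(D\) by the pairs \(i=(r,e)\) with \(1\le r\le B\) and \(0\le e<a\). Index its columns by the pairs \(j=(r',e')\) with \(1\le r'\le B\) and \(0\le e'<a'\). Both are ordered lexicographically. An index is \emph{active} if its first component exceeds \(4h\), and \emph{idle} otherwise. An entry of \(D\) is to be non-zero exactly when \(r+r'>B+4h\). So row \(i\) and column \(j\) have weights
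\[\delta_i=a'(r-4h)_+\quad\text{and}\quad\delta'_j=a(r'-4h)_+.\]

Let \(H\) and \(H'\) be \(aB\times h\) and \(a'B\times h\) matrices, with rows indexed by the \(i\) and the \(j\) respectively. In each of them the idle rows have weight \(h\), the active rows have weight \(h/2\), and the supports of any two active rows together cover at least \(2h/3\) positions. Such supports exist, because two random sets of size \(h/2\) share more than \(h/3\) positions with probability \(\exp(-\Omega(h))\) (Hoeffding~\cite{hoef}). Let \(\Sigma\) be the \(aB\times a\) matrix whose row \((r,e)\) is the unit vector with a \(1\) in position \(e\). Define \(\Sigma'\) in the same way with \(a'\).

A non-zero vector \emph{ends at} the index of its last non-zero entry. It is \emph{simple} if it has weight one and ends at an active index. Put \(\rho_0:=2/\sqrt q\), and for \(v\in\F^{a'B}\) let
\[\mathcal E(v):=\sum_{(\xi,\eta)\ne(0,0)}\rho_0^{|vD^T+\xi H^T+\eta\Sigma^T|}\qquad(\xi\in\F^h,\ \eta\in\F^a),\]
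\[\phi(v):=\rho_0^{|v|+|vH'|},\qquad\psi(v):=\rho_0^{|vD^T|}+\mathcal E(v).\]
The \emph{mirror images} \(\mathcal E',\phi',\psi'\) are the functions of \(u\in\F^{aB}\) obtained by exchanging primed and unprimed objects and transposing \(D\).

We show at the end of this subsection that the non-zero entries of \(D,H,H'\) can be chosen so that the following bounds and their mirror images hold. For every \(j\),
\begin{equation}\label{g1}
\mathcal E(0)\le q^{-h+o(n)},\qquad\mathcal E(v)\le q^{-h-\delta'_j/2+o(n)}\ \text{ for simple }v\text{ ending at }j,
\end{equation}
\begin{equation}\label{g2}
\sum_{v\ne0}\phi(v)^2\le q^{-h/2+o(n)},\qquad
\sum_{\substack{v\text{ ends at }j\\v\text{ not simple}}}\phi(v)^2\psi(v)^2\le q^{-2h/3-\delta'_j+o(n)}.
\end{equation}

\medskip\noindent\emph{Step 2: The codes.}
For \(0\le e'<a'\), let \(G_{e'}\) be the graph of Lemma~\ref{lem2}\((c)\) in which coordinate \(e\) is assigned the integer \(a'e+e'\). We may assume that these graphs have a common length \(g\).

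A \emph{flow} on a layered graph assigns elements of \(\F\) to the edges so that inflow equals outflow at every vertex other than the source and the sink. The sum over a layer is the same for all layers, and we call it the \emph{value}. A flow of value \(\mu\ne0\) has weight at least \(g\), with equality exactly when it is \(\mu\) times the indicator of a path.

Let \(z=(z_1,\ldots,z_K)\), where each \(z_\beta\) consists of one flow on each of \(G_0,\ldots,G_{a'-1}\). Let \(\lambda(z_\beta)\in\F^a\) be the sum, over all edges of these graphs, of the flow times the label. The vector \(z\) has \(\nu=O(\log q)\) coordinates. So we can choose an integer \(L=O(1+\log_qn)\) with
\begin{equation}\label{Ldef}
2^{\nu}\sum_{d\ge1}q^{d(1-L/5)}\le n^{-3}.
\end{equation}
By~(\ref{cond}), we have \(Lg\le L\nu=o(n)\).

Let \(M\) be a matrix made of \(K\times K\) blocks of size \(aB\times a'B\). Block \((\alpha,\beta)\) is zero if \(\alpha+\beta\le K\) and equals \(D\) if \(\alpha+\beta=K+1\). The positions in the blocks with \(\alpha+\beta\ge K+2\) are called \emph{cells}. We fill them with independent uniform elements of \(\F\).

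Write \(u=(u_1,\ldots,u_K)\) with \(u_\alpha\in\F^{aB}\), and \(v=(v_1,\ldots,v_K)\) with \(v_\beta\in\F^{a'B}\). Let \(U\) consist of the words \((u_\alpha,u_\alpha H)_{\alpha\le K}\). Let \(V\) consist of the words \((v_\beta,v_\beta H',z_\beta,\ldots,z_\beta)_{\beta\le K}\), where \(z_\beta\) is repeated \(L\) times and has vector of values \(v_\beta\Sigma'\). We apply Lemma~\ref{lem2}\((a)\) to the form
\[uMv^T-\sum_{\alpha+\beta\ge K+2}(u_\alpha\Sigma)\cdot\lambda(z_\beta).\]
The resulting code has dimension \(K(aB+h)+o(n)\) and redundancy \(K(a'B+h)+o(n)\). These do not depend on \(M\), and by~(\ref{hdef}) they are at most \(k\) and \(n-k\). Up to a factor independent of \(M\), the weight enumerator is
\begin{equation}\label{Z}
Z(M):=\sum_{u,v}\Big(\prod_\alpha t^{|u_\alpha|+|u_\alpha H|}\Big)\Big(\prod_\beta t'^{\,|v_\beta|+|v_\beta H'|}\Big)\chi(uMv^T)\,\Theta(s,s').
\end{equation}
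Here \(s_\alpha=u_\alpha\Sigma\), \(s'_\beta=v_\beta\Sigma'\) and
\[\Theta(s,s'):=\sum_zt'^{\,L|z|}\chi\Big(-\sum_{\alpha+\beta\ge K+2}s_\alpha\cdot\lambda(z_\beta)\Big),\]
the sum being over those \(z\) in which each \(z_\beta\) has vector of values \(s'_\beta\). It suffices to show that there are many different functions \(Z(M)\).

On the annulus \(\Omega:=\{q^{-1/4}\le|\omega|\le q^{1/4}\}\) we have \(|t|,|t'|\le q^{-1/5}\). At most \(2^\nu q^d\) vectors \(z\) have weight \(d\), so~(\ref{Ldef}) gives \(|\Theta|\le2\) on \(\Omega\).

\medskip\noindent\emph{Step 3: The contribution of one cell.}
Let \(c\) be the cell in row \(i=(r,e)\) and column \(j=(r',e')\) of block \((\alpha,\beta)\). We call \(c\) active if both \(i\) and \(j\) are active. Let \(Z_c\) be the part of~(\ref{Z}) in which \(u\) ends at the row of \(c\) and \(v\) ends at the column of \(c\). Then \(Z-\sum_cZ_c\) does not depend on \(M\). Also, \(Z_c\) involves only those cells whose row and column both come no later than those of \(c\).

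Put \(\alpha_0:=K+1-\beta<\alpha\) and \(\beta_0:=K+1-\alpha<\beta\),\[F:=x^{aB}x'^{\,-h},\qquad F':=x'^{\,a'B}x^{-h},\qquad
P_c:=F^{\alpha_0}F'^{\,\beta_0}(tt')^{1+h/2}t^{\delta_i}t'^{\,\delta'_j},\]
\[X_c:=\frac h2+\delta_i-a'B\beta_0+h\alpha_0,\qquad X'_c:=\frac h2+\delta'_j-aB\alpha_0+h\beta_0.\]
With \(\ell_c:=X_c+X'_c\) and \(f_c:=X_c-X'_c\), equation~(\ref{xx}) gives
\begin{equation}\label{Psize}
|P_c|=q^{-\ell_c/2+o(n)}|\omega|^{f_c}\quad\text{on }\Omega.
\end{equation}
The numbers \(\ell_c\) and \(f_c\) have two properties.

\((p1)\) The number \(\ell_c\) is non-decreasing in the row and in the column of \(c\). Indeed, \(\delta_i\) is non-decreasing within a block. Passing to the next row block adds \(a'B-h\) to the other terms of \(\ell_c\), whereas \(0\le\delta_i\le a'(B-4h)\). Columns are treated in the same way.

\((p2)\) Cells \(c,\tilde c\) in different blocks satisfy \(|\ell_c-\ell_{\tilde c}|+|f_c-f_{\tilde c}|\ge6h\). Indeed, the left side equals \(2\max(|X_c-X_{\tilde c}|,|X'_c-X'_{\tilde c}|)\). If \(|\alpha-\tilde\alpha|\ge|\beta-\tilde\beta|\), then \(|X_c-X_{\tilde c}|\ge(a'B-h)-a'(B-4h)\ge3h\). The other case is symmetric.

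For non-zero \(\mu,\mu'\in\F\), let \(\Theta_c(\mu,\mu')\) be the average of \(\Theta(s,s')\) over all \(s_1,\ldots,s_{\alpha_0}\) and \(s'_1,\ldots,s'_{\beta_0}\), with the remaining arguments fixed as follows. Coordinate \(e\) of \(s_\alpha\) is \(\mu\), coordinate \(e'\) of \(s'_\beta\) is \(\mu'\), and all others are zero. For active \(c\), define
\[\Phi_c(m):=\sum_{\mu,\mu'\ne0}\chi(\mu\mu'm)\,\Theta_c(\mu,\mu').\]
For the other cells, put \(\Phi_c:=0\). Writing \(M_c\) for the entry in cell \(c\), we claim that
\begin{equation}\label{noise}
Z_c=P_c\Phi_c(M_c)+Y_c,\qquad\mathbb E\|Y_c\|^2\le q^{-\ell_c-h/6+o(n)}.
\end{equation}

To prove this, fix \(\omega\) with \(|\omega|=1\), so that \(|t|=|t'|=\rho\le\rho_0\). Let \(\sigma\in\F^a\) and \(w\in\F^{a'B}\). Expand both the condition \(b\Sigma=\sigma\) and the factor \(t^{|bH|}\) in characters. Then~(\ref{four}) gives
\begin{align}
\sum_{b:\,b\Sigma=\sigma}t^{|b|+|bH|}\chi(bDw^T)
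&=\frac F{q^a}\sum_{\xi,\eta}\chi(-\eta\cdot\sigma)\,t'^{\,|\xi|+|wD^T+\xi H^T+\eta\Sigma^T|}\nonumber\\
&=\frac F{q^a}\Big(t'^{\,|wD^T|}+O(\mathcal E(w))\Big).\label{sumout}
\end{align}

In \(Z_c\), the vectors \(u_1,\ldots,u_{\alpha_0-1}\) do not affect \(uMv^T\), and \(u_{\alpha_0}\) enters it only through \(u_{\alpha_0}Dv_\beta^T\). For fixed \(s_1,\ldots,s_{\alpha_0}\), we can therefore sum over these vectors by~(\ref{sumout}), with \(w=0\) and \(w=v_\beta\) respectively. We sum over \(v_1,\ldots,v_{\beta_0}\) by the mirror image of~(\ref{sumout}). The factors \(q^{-a}\) and \(q^{-a'}\) turn the sums over the corresponding components of \(s\) and \(s'\) into averages. We obtain
\[Z_c=\sum_{u,v}C(u,v)\chi(uMv^T),\]
where \(u\) and \(v\) end at the row and column of \(c\), and now vanish in their first \(\alpha_0\) and \(\beta_0\) blocks respectively. The coefficients are not random, and by~(\ref{g1}),
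\begin{equation}\label{Cbd}
|C(u,v)|=O\Big(|F|^{\alpha_0}|F'|^{\beta_0}\cdot\psi'(u_\alpha)\prod_l\phi'(u_l)\cdot\psi(v_\beta)\prod_l\phi(v_l)\Big).
\end{equation}

The vectors \(u\) and \(v\) can both be simple only if \(c\) is active. By~(\ref{sumout}) and~(\ref{g1}), these terms add up to \(P_c\big(\Phi_c(M_c)+O(q^{-h+o(n)})\big)\).

For the remaining terms we use orthogonality. The row of \(c\) is random in the column blocks \(\beta_0+1,\ldots,\beta\), and the column of \(c\) is random in the row blocks \(\alpha_0+1,\ldots,\alpha\). The entries of \(u^Tv\) in this row and column determine \((u,v)\) up to the scalings \((\mu u,\mu^{-1}v)\). Hence terms not related by such a scaling are orthogonal, and the mean square of the remaining sum is at most \(q\sum|C(u,v)|^2\).

By~(\ref{g1}) and~(\ref{g2}), the sum of \(\psi(v_\beta)^2\prod_l\phi(v_l)^2\) over the permitted \(v\) is at most \(q^{-h/2-\delta'_j+o(n)}\). If \(v\) is not simple, then either \(v_\beta\) is not simple or an earlier block is non-zero. So the sum over such \(v\) is at most \(q^{-2h/3-\delta'_j+o(n)}\). The mirror bounds hold for \(u\). Since at least one of \(u,v\) is not simple, (\ref{Cbd}) bounds the mean square by \(|P_c|^2q^{-h/6+o(n)}\). Integrating over \(\omega\) proves~(\ref{noise}).

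Call \(M\) \emph{good} if \(\|Y_c\|\le q^{-\ell_c/2-h/13}\) for every cell \(c\). By Markov's inequality, at least half of all \(M\) are good when \(n\) is large.

\medskip\noindent\emph{Step 4: The function \(\Phi_c\) records a digit.}
Let \(c\) be active and put \(e_c:=a'e+e'\). In every \(z\) that contributes to \(\Theta_c(\mu,\mu')\), the flow of \(z_\beta\) on \(G_{e'}\) has value \(\mu'\). So \(|z|\ge g\), with equality exactly when this flow runs along one path and all other flows vanish.

In each of the \(g\) layers of that flow, one non-zero entry is determined by the others. So at most \(2^\nu q^d\) of the contributing \(z\) have weight \(g+d\). Moreover, \(\lambda(z_\beta)\) is paired only with the \(s_l\) for \(l>\alpha_0\), which are not averaged. By~(\ref{Ldef}),
\[\Theta_c(\mu,\mu')=q^{-a'\beta_0}t'^{\,Lg}\Big(\sum_\gamma\chi(-\mu\mu'\lambda_e(\gamma))+O(n^{-3})\Big),\]
where \(\gamma\) runs over the paths of \(G_{e'}\) and \(\lambda_e(\gamma)\) is coordinate \(e\) of its label.

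The sum \(\sum_{\mu,\mu'\ne0}\chi(\mu\mu'b)\) equals \((q-1)^2\) if \(b=0\) and \(-(q-1)\) otherwise. Suppose that \(m,\tilde m\) are distinct and non-zero, with \(\iota(m)\equiv\iota(\tilde m)\pmod Q\). Lemma~\ref{lem2}\((c)\) then gives
\begin{equation}\label{digit}
\Phi_c(m)-\Phi_c(\tilde m)=(q-1)q^{E+1-a'\beta_0}t'^{\,Lg}\big(N_cq^{-e_c}+O(n^{-3}q^{-E})\big),
\end{equation}
where \(N_c:=(\iota(m)-\iota(\tilde m))/Q\) is an integer with \(1\le|N_c|\le q/Q\).

\medskip\noindent\emph{Step 5: Distinguishing the matrices.}
The \emph{type} of \(M\) records the entries in the cells that are not active. For each active cell \(c\), it records \(\iota(M_c)\) modulo \(Q\) and whether \(M_c=0\). We show that distinct good matrices \(M,\tilde M\) of the same type have \(Z(M)\ne Z(\tilde M)\).

Let \(\mathcal D\) be the set of cells in which they differ. These cells are active, and~(\ref{digit}) applies to each of them. Put \(\ell_*:=\min_{c\in\mathcal D}\ell_c\) and \(T_c:=P_c(\Phi_c(M_c)-\Phi_c(\tilde M_c))\). By \((p1)\), we have \(Z_c(M)=Z_c(\tilde M)\) whenever \(\ell_c<\ell_*\). Since both matrices are good, the equality \(Z(M)=Z(\tilde M)\) would imply
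\begin{equation}\label{small}
\Big\|\sum_{c\in\mathcal D}T_c\Big\|\le2n^2q^{-\ell_*/2-h/13}.
\end{equation}

Choose a block containing a cell of \(\mathcal D\) with \(\ell_c=\ell_*\), and let \(\mathcal D_0\) be the part of \(\mathcal D\) in that block. The points \((\delta_i+e_c,\delta'_j+e_c)\), \(c\in\mathcal D_0\), are distinct. Indeed, such a point determines \(e_c\) modulo \(a'\) and modulo \(a\). By coprimality it determines \(e_c\), and hence \(e,e',r\) and \(r'\).

We apply Lemma~\ref{lem2}\((b)\) to the quadruples \((\delta_i,\delta'_j,e_c,N_c)\). After multiplication by \(\rho^{-\ell}t^{\delta_i}t'^{\,\delta'_j}\), each error term inside the brackets of~(\ref{digit}) is \(O(\rho^{-2E}q^{-E}n^{-3})=O(n^{-3})\). So these errors total \(o(1)\). The other factors of \(T_c\) are the same throughout the block. Since \(Lg=o(n)\) and \(\ell\) is within \(2E\) of \(\min_{\mathcal D_0}(\delta_i+\delta'_j)\), we get from~(\ref{Psize}) that
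\begin{equation}\label{large}
\Big\|\sum_{c\in\mathcal D_0}T_c\Big\|\ge q^{-\ell_*/2-o(n)}.
\end{equation}

The other blocks cannot cancel this. Each \(T_c\) is holomorphic on \(\Omega\), where \(|\Phi_c|\le2q^2\). By~(\ref{Psize}) and Cauchy's estimate, the coefficient of \(\omega^f\) in \(T_c\) is at most \(q^{-\ell_c/2-|f-f_c|/4+o(n)}\) in absolute value. For \(c\in\mathcal D_0\) and \(\tilde c\in\mathcal D\setminus\mathcal D_0\), Parseval's identity and \((p2)\) give
\[|\langle T_c,T_{\tilde c}\rangle|\le q^{-(\ell_c+\ell_{\tilde c})/2-|f_c-f_{\tilde c}|/4+o(n)}\le q^{-\ell_*-3h/2+o(n)}.\]
Here we used \(\ell_c+\ell_{\tilde c}\ge2\ell_*+|\ell_c-\ell_{\tilde c}|\). Thus~(\ref{large}) also holds with \(\mathcal D\) in place of \(\mathcal D_0\). This contradicts~(\ref{small}), because \(h=\Theta(n)\).

\medskip\noindent\emph{Step 6: Counting.}
There are \(\Lambda:=\binom K2aa'(B-4h)^2\) active cells. By the pigeonhole principle, some type contains at least \(\frac12(q/(2Q))^\Lambda\) good matrices. Therefore \(\log_qS_q(n,k)\ge\Lambda-o(n^2)\). By~(\ref{hdef}),
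\[\lim_{K\to\infty}\lim_{n\to\infty}\frac\Lambda{n^2}=\frac{aa'}2\min\Big(\frac Ra,\frac{1-R}{a'}\Big)^2.\]
This tends to \(R(1-R)/2\) as \(a/a'\to R/(1-R)\), which gives the lower bound.

\medskip
We finish by establishing~(\ref{g1}) and~(\ref{g2}). Choose the non-zero entries of \(D,H,H'\) independently and uniformly from \(\F\setminus\{0\}\). If a scalar \(b\) is an affine function of these entries and involves at least one of them, then \(\mathbb P(b=0)\le1/(q-1)\). Hence \(\mathbb E\rho_0^{2|b|}\le6/q\). The last bound also holds if \(b\) is a non-zero constant.

Let \(v\) end at \(j\). The coordinates of \(vD^T+\xi H^T+\eta\Sigma^T\) are independent, and \(\delta'_j\) of the active ones involve an entry of column \(j\) of \(D\). If \(\xi\ne0\), then every idle coordinate involves an entry of \(H\). If \(\xi=0\) and \(\eta\ne0\), then at least \(4h\) idle coordinates are non-zero constants. By Minkowski's inequality,
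\[\big(\mathbb E\,\mathcal E(v)^2\big)^{1/2}\le q^{h+a}(6/q)^{2h+\delta'_j/2},\qquad\mathbb E\,\psi(v)^2\le q^{-\delta'_j+o(n)}.\]
The first bound also holds for \(v=0\), with \(0\) in place of \(\delta'_j\).

The vector \(vH'\) has independent coordinates and is independent of \(\psi(v)\). For \(v\ne0\), at least \(h/2\) of its coordinates involve an entry of \(H'\), and at least \(2h/3\) do if \(v\) is not simple. Also \(\sum_v\rho_0^{2|v|}\le5^n\). So~(\ref{g1}), (\ref{g2}) and their mirror images hold in expectation. There are \(O(nq)=q^{o(n)}\) conditions in all, so Markov's inequality gives one choice that satisfies every one of them.~\(\qed\)

\subsection*{Proof of Theorem~\ref{thm}\((b)\)}
The upper bound is Lemma~\ref{lem1} with \(A=\theta n^2-(n^2+n)/\log_2q\).

For the lower bound, we show that a random extension of a short code nearly determines the spectrum of the short code. Let \(M\) now be any \(k\times(n-k)\) matrix, and let \(M[I,J]\) be its submatrix with row set \(I\) and column set \(J\). Consider the code \(\{(u,uM):u\in\F^k\}\). Its subcode with \(u\) supported in \(I\) and \(uM\) vanishing on \(J\) has dimension \(\#I-\rk M[I,J]\). So by~(\ref{bs}),
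\[\mathcal R_M(\omega):=\sum_{I,J}q^{(\#I+\#J)/2-\rk M[I,J]}\omega^{\#I-\#J}=\sum_{f=k-n}^{k}b_{n-k+f}\,q^{|f|/2}\omega^f.\]
Thus \(\mathcal R_M\) and the spectrum determine each other.

Fix \(\theta<\theta'<R(1-R)/2\), and choose \(k_0\le k\) and \(m_0\le n-k\) with \(k_0m_0=(2\theta'+o(1))n^2\). Every code is systematic after a permutation of coordinates. So part \((a)\) gives a family \(\mathcal M\) of \(q^{\theta'n^2+o(n^2)}\) matrices \(M_0\) of size \(k_0\times m_0\), with distinct \(\mathcal R_{M_0}\). Extend \(M_0\in\mathcal M\) to a \(k\times(n-k)\) matrix \(M\) by independent uniform entries.

Split \(I=I_0\cup I_1\) and \(J=J_0\cup J_1\) into old and new indices. The quantity \(q^{-\rk M[I,J]}\) is the average of \(\chi(uM[I,J]v^T)\) over \(u=(u_0,u_1)\in\F^I\) and \(v=(v_0,v_1)\in\F^J\). We divide the terms into three groups.
\begin{itemize}
\item The terms with \(u_1=0\) and \(v_1=0\) contribute \(q^{-\#I_1-\#J_1-\rk M_0[I_0,J_0]}\).
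\item The terms with \(v_1\ne0\) contribute a non-negative amount with mean at most \(q^{-\#I}\). This follows by averaging over \(u\) first, since \(M[I,J]v^T\) is uniform.
\item The terms with \(v_1=0\) and \(u_1\ne0\) contribute a non-negative amount with mean at most \(q^{-\#J}\). This follows by averaging over \(v_0\) first.
\end{itemize}
Summing over \(I\) and \(J\), we get
\[\mathcal R_M=\Pi\cdot\mathcal R_{M_0}+\sum_{f=k-n}^k\varepsilon_fq^{|f|/2}\omega^f,\]
where
\[\Pi:=\Big(1+\frac\omega{\sqrt q}\Big)^{k-k_0}\Big(1+\frac1{\omega\sqrt q}\Big)^{n-k-m_0},\]
each \(\varepsilon_f\ge0\), and \(\mathbb E\sum_f\varepsilon_f\le2^{n+1}\). Call the extension \emph{typical} if \(\sum_f\varepsilon_f\le2^{n+2}\). At least half of the extensions of each \(M_0\) are typical.

We have \(|1/\Pi|\le2^n\) for \(2/\sqrt q\le|\omega|\le\sqrt q/2\). So the coefficient of \(\omega^d\) in \(1/\Pi\) is at most \(2^n(2/\sqrt q)^{|d|}\) in absolute value. Suppose that two members of \(\mathcal M\) have typical extensions with the same spectrum. Subtract the two identities, divide by \(\Pi\), and use \(|f'|-|f-f'|\le|f|\). This shows that each integer \(b_s\) of one short code differs by at most \(2^{3n+3}\) from that of the other. Hence any one spectrum arises from typical extensions of at most \(2^{O(n^2)}\) members of \(\mathcal M\).

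For large \(n\), any list of at most \(q^{\theta n^2}\) spectra therefore misses all typical extensions of at least half of \(\mathcal M\). These give at least \(\frac14\#\mathcal M\cdot q^{k(n-k)-k_0m_0}\) distinct codes, which is a fraction \(q^{-\theta'n^2+o(n^2)}\) of all codes. Letting \(\theta'\downarrow\theta\) completes the proof.~\(\qed\)

\subsection*{Proof of Corollary~\ref{cor}}
The upper bounds follow from the number of codes and from the remark after the statement of the corollary.

For the lower bounds, there are constants \(q_0\) and \(\varepsilon>0\) such that
\begin{equation}\label{unif}
S_q(n,\lfloor n/2\rfloor)\ge q^{n^2/10}\quad\text{whenever}\quad q_0\le q\le2^{\varepsilon n}.
\end{equation}
Otherwise, counterexamples for \(q_0=l\) and \(\varepsilon=1/l\), \(l=2,3,\ldots\), would give a sequence satisfying~(\ref{cond}) and contradicting Theorem~\ref{thm}\((a)\). Taking \(q=2^{\lfloor\varepsilon n\rfloor}\) in~(\ref{unif}) and using Greene's theorem proves part \((b)\).

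For part \((a)\), fix \(l\) with \(q^l\ge q_0\). The \(q\)-ary simplex code of dimension \(l\) has length \(n_0=(q^l-1)/(q-1)\), and all its non-zero words have weight \(q^{l-1}\). Encoding each symbol with it turns a \([2m,m]_{q^l}\)-code into a \([2mn_0,ml]_q\)-code and multiplies every weight by \(q^{l-1}\). Take \(m=\lfloor\min(k,n-k)/(2n_0)\rfloor\). Then~(\ref{unif}) and the monotonicity of \(S_q\) give, for large \(n\),
\[S_q(n,k)\ge S_{q^l}(2m,m)=2^{\Omega(n^2)}.\]
This proves part \((a)\).~\(\qed\)

\end{document}
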